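# Decoding Mixtures of Sparse Linear Regressions from Totally Positive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Mazumdar, McGregor and Pal learn a noiseless mixture of $k$-sparse vectors in $\mathbb R^n$ by querying $2k$ rows of a Vandermonde matrix. Their proof shows that the responses determine the vectors, but not how to compute them: the nodes are in arithmetic progression, where Prony's method does not apply. We ask whether these queries, or any queries with the total positivity that the proof uses, can be decoded without trying $n^{\Theta(k)}$ supports. We give three decoders. For rational data, $6k+O(\log k)$ nodes in arithmetic progression can be decoded in deterministic polynomial time, as can any $O(k\log H)$ rational nodes of height at most $H$. For every totally positive matrix, the optimal $2k$ rows can be decoded in $k^{O(k)}\operatorname{polylog} n$ operations. With $O(k^2)$ rows, $\operatorname{poly}(k,\log n)$ expected operations suffice. Nothing is assumed about the signs, sizes or separation of the nonzero entries.

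## 1 Introduction

In a mixture of sparse linear regressions, each query is answered by one of several hidden sparse vectors, and the learner is not told which. For exact answers, Krishnamurthy et al. [1] query the vectors $(1,\alpha,\dots,\alpha^{n-1})$ at the nodes
$$\alpha_j=\frac{2kt+j}{2k^3L^2},\qquad j=1,\dots,2k,$$
where $t$ is random and $L$ is the number of hidden vectors. Sorting the responses separates the vectors, and each is then decoded from its $2k$ values.

The algorithm is described there as efficient, but its last step is justified only by uniqueness. A learner who controls the nodes can switch to a geometric progression and use Prony's method. That leaves a basic question. The argument of [1] needs only that all minors of the query matrix are positive. The same holds for exponential decays $e^{s_i\lambda_j}$ and Gaussian profiles $e^{-(s_i-\lambda_j)^2}$ sampled at arbitrary increasing points. *Can the queries of [1] be decoded efficiently, and does positivity alone give an algorithm?*

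**Formal Problem Statement.** Distinct vectors $\beta^1,\dots,\beta^L\in\mathbb R^n$ each have at most $k\le n/2$ nonzero entries. A query $\mathbf x$ returns $\langle\mathbf x,\beta^i\rangle$ for a uniformly random $i$. Queries must be rows of a given matrix $A$ that is *totally positive*, meaning that all its minors are positive. The core task is *decoding*: given $y=A\beta$ with $\beta$ $k$-sparse, list the nonzero entries of $\beta$. No matrix with fewer than $2k$ rows allows this for every $\beta$.

**Related Work.** Query designs for sparse mixtures appear in [1, 2, 3]. For Vandermonde matrices, decoding is sparse polynomial interpolation. Ben-Or and Tiwari [4] solve it on geometric progressions, and Borodin and Tiwari [5] study its decidability at prescribed points. Roche's survey [6] notes that the efficient algorithms all choose their own points.

The closest precedent for our first decoder is due to Avendaño, Krick and Pacetti [7]. They lift a sparse interpolant $p$-adically, starting from a nondegenerate solution modulo $p$. We need neither a starting solution nor nondegeneracy.

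For totally positive matrices, *nonnegative* sparse vectors can be found by linear programming [8, 9]. For signed vectors, even with the $2k$ queries of [1], we know of no earlier bound better than $n^{\Theta(k)}$.

**Our Results and Techniques.**

| Queries | Rows | Decoding cost |
|---|---|---|
| Rational nodes in arithmetic progression | $6k+O(\log k)$ | polynomial time, deterministic |
| Any rational nodes of height at most $H$ | $O(k\log H)$ | polynomial time, deterministic |
| Any totally positive matrix | $2k$ | $k^{O(k)}\operatorname{polylog}n$, deterministic |
| Any totally positive matrix | $O(k^2)$ | $\operatorname{poly}(k,\log n)$, expected |

*Rational nodes:* A third of the nodes in an arithmetic progression are close together $3$-adically. Their values therefore approximate the moments that Prony's method needs. The error involves only higher moments, which a linear recurrence predicts from the lower ones. Each pass gains one digit.

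*General matrices:* We locate the support by Clarkson's reweighting method [10], so we need only find a small region containing one support column. With $2k$ rows, we replace long intervals of columns by analogues of Bézier control polygons. Every sparse solution of this relaxed problem must lie near the true support somewhere. With $O(k^2)$ rows, one random interpolation and a maximum principle suffice.

We do not obtain polynomial time with exactly $2k$ rows for all $k$, and we do not treat noise.

**Organization and Notation.** Section 2 treats rational nodes, Section 3 general matrices and Section 4 mixtures. Three lemmas are proved in the appendix. We write $A_j$ for column $j$ and $A_B$ for the columns in a set $B$. We write $\operatorname{var}(x)$ for the number of sign changes of $x$ after its zeros are deleted. Section 2 counts bit operations. Section 3 counts exact arithmetic operations, comparisons and accesses to entries of $A$.

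## 2 Rational nodes and linearly many queries

We identify $\beta$ with a polynomial $f$ of degree less than $n$ with at most $k$ terms. Put $m_0=2k+2\lceil\log_3 2k\rceil$. Congruences are between rationals whose denominators are prime to $p$, and $v$ is the $p$-adic valuation.

**Theorem 1.** *Let $p$ be an odd prime and let $x_1,\dots,x_{m_0}$ be distinct nonzero rationals with $x_i/x_1\equiv1\pmod p$. Given the values $f(x_i)$, Algorithm 1 recovers $f\in\mathbb Q[x]$ in time polynomial in $n$ and the input length.*

We first normalize. Replacing $f(x)$ by $f(x_1x)$, we may assume $x_i\equiv1\pmod p$. At least $k$ nodes have the same sign, so the nonzero coefficients of $f$ solve a nonsingular square system. Cramer's rule gives a computable bound, of polynomial bit length, on their numerators and denominators. After multiplying by a power of $p$, we may therefore assume that their denominators are prime to $p$.

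Write $f=\sum_j b_jx^{e_j}$ with all $b_j\ne0$. For a polynomial $P$, define
$$\Lambda(P)=\sum_jb_jP(e_j),\qquad \mu_r=\Lambda(X^r).$$
Again we have a bound of polynomial bit length on the numerators and denominators of $\mu_0,\dots,\mu_{2k-1}$. Call it $\Gamma$.

> **Algorithm 1 (Moment lifting).**
> 1. Start at $t=0$, where $\mu_0,\dots,\mu_{2k-1}$ are trivially known modulo $p^t$.
> 2. Apply Lemma 1 and then Lemma 2 to increase $t$ by one. Repeat until $p^t>2\Gamma^2$.
> 3. Recover $\mu_0,\dots,\mu_{2k-1}$ by rational reconstruction and apply Prony's method.

**Lemma 1.** *From $\mu_0,\dots,\mu_{2k-1}$ modulo $p^t$, one can compute $\mu_0,\dots,\mu_{n-1}$ modulo $p^t$.*

*Proof.* Find a monic $g\in\mathbb Z[X]$ of degree $k$ with $\Lambda(X^ig)\equiv0\pmod{p^t}$ for $0\le i<k$. This is a linear system over $\mathbb Z/p^t$ in the known moments (compare [11]). It has a solution, since any monic $g^*\in\mathbb Z[X]$ of degree $k$ vanishing at all the $e_j$ is one.

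Let $g$ be any solution and let $P\in\mathbb Z[X]$. The remainder $P'$ of $P$ modulo $g^*$ is integral and has degree less than $k$. Hence $\Lambda(Pg)=\Lambda(P'g)\equiv0$. Thus $g$ gives a recurrence that is valid for all moments modulo $p^t$. ∎

**Lemma 2.** *From $\mu_0,\dots,\mu_{n-1}$ modulo $p^t$ and the values $f(x_i)$, one can compute $\mu_0,\dots,\mu_{2k-1}$ modulo $p^{t+1}$.*

*Proof.* Let $(X)_N=X(X-1)\cdots(X-N+1)$ and $\phi_N=\Lambda((X)_N)$. The sequences $\phi$ and $\mu$ are related by unitriangular integer matrices, and
$$f(1+u)=\sum_{N<n}\frac{\phi_N}{N!}u^N.$$
Put $Q(u)=\prod_i(u-(x_i-1))$. Ordinary interpolation gives the remainder $\sum_r\rho_ru^r$ of $f(1+u)$ modulo $Q$. Let $\sum_rc_{r,N}u^r$ be the remainder of $u^N$. Comparing coefficients for $r<2k$,
$$\phi_r=r!\,\rho_r-\sum_{m_0\le N<n}\frac{r!\,c_{r,N}}{N!}\,\phi_N. \tag{1}$$

It suffices to show that $p$ divides every coefficient in this sum. The number $c_{r,N}$ is a homogeneous integer polynomial of degree $N-r$ in the $x_i-1$, so $v(c_{r,N})\ge N-r$. Legendre's formula gives
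$$v(N!)\le \frac N{p-1},\qquad v(r!)\ge \frac r{p-1}-\lceil\log_32k\rceil.$$
The valuation of the coefficient is therefore at least $(N-r)/2-\lceil\log_32k\rceil$. This is positive by the choice of $m_0$. ∎

*Proof of Theorem 1.* There are polynomially many passes, each taking polynomial time. Once $p^t>2\Gamma^2$, the residues determine the first $2k$ moments exactly. The monic $g$ of least degree with $\Lambda(X^ig)=0$ for all $i<k$ is $\prod_j(X-e_j)$. We find its roots by trying $0,\dots,n-1$, and then solve for the coefficients. ∎

**Corollary 3.** *Decoding takes deterministic polynomial time from:*

*(a) any $3m_0$ distinct rationals in arithmetic progression;*

*(b) any $Ck\log H$ distinct nonzero rationals whose numerators and denominators are at most $H\ge2$ in absolute value, where $C$ is an absolute constant.*

*Proof.* (a) Scale the progression to $a+jd$ with coprime integers $a,d$. If $3\nmid d$, every third term is $1$ modulo $3$. If $3\mid d$, all terms share a nonzero residue.

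(b) The primes dividing the numerator or denominator of one node satisfy $\sum\log p\le2\log H$. By Chebyshev's estimate, the odd primes up to some $P=O(\log H)$ satisfy $\sum\log p\ge4\log H$. So for some odd $p\le P$, at least half the nodes have valuation zero. At least a $1/(p-1)$ fraction of these share a residue. ∎

## 3 Arbitrary totally positive queries

Call an $m\times n$ matrix with $m\le n$ *Chebyshev* if its $m\times m$ minors are nonzero and have a common sign $\varepsilon$. We use three classical facts [12, 13].

* **(P1)** A matrix is totally positive if all its minors on consecutive rows and columns are positive.
* **(P2)** A nonzero kernel vector $x$ of a Chebyshev matrix with $m$ rows has $\operatorname{var}(x)\ge m$.
* **(P3)** If $M$ is totally positive and $x\neq0$, then $\operatorname{var}(Mx)\le\operatorname{var}(x)$. This remains true when the zeros of $Mx$ are given arbitrary signs.

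Two operations preserve the Chebyshev property. *Rotation* moves a column from one end to the other and multiplies it by $(-1)^{m-1}$. *Contraction* of column $j$ passes to $\mathbb R^m/\operatorname{span}(A_j)$, deletes column $j$ and negates the later columns. Both change the remaining entries of $\beta$ only by signs.

For a set $Z$ of $m-1$ columns, let $f_Z(y)=\varepsilon\det(y,A_Z)$. For $j\notin Z$, the sign of $f_Z(A_j)$ is $(-1)^{|\{z\in Z:\,z<j\}|}$. The next lemma gives an analogue of the Bernstein basis.

**Lemma 4.** *Let $A$ be Chebyshev and let $I$ be an interval of columns. Take distinct columns $p_1,\dots,p_h$ to its left, distinct columns $p'_1,\dots,p'_h$ to its right, and a set $F$ of $m-1-h$ further columns. Put*
$$Z_s=F\cup\{p_1,\dots,p_s\}\cup\{p'_1,\dots,p'_{h-s}\},\qquad g_s=f_{Z_s}.$$
*Then the matrix $M=(|g_s(A_j)|)_{0\le s\le h,\ j\in I\setminus F}$ is totally positive.*

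Both decoders keep column weights $w_j$, initially $1$, with total $W$. Given an integer $\ell\ge12$, put $K=\ell(\ell+1)$. A column is *heavy* if $w_j>W/K$ and *light* otherwise. Fewer than $K$ columns are heavy.

**Lemma 5.** *If $n\ge2K$, the light columns can be split into $q$ consecutive cells, where $\ell/12\le q\le\ell$. Each cell has at least $\ell+1$ columns and weight at most $6W/\ell$.*

*Proof.* Give a light column mass $w_j/W+1/n\le2/K$. The total mass lies in $[1/2,2]$. Scan from the left, close a cell when its mass reaches $2/\ell$, and add any remainder to the last cell. Every cell then has mass in $[2/\ell,6/\ell]$, which gives all the claims. ∎

We regard the cells as cyclically ordered. Our algorithms only double the weights of whole cells, so the weights stay piecewise constant with few pieces. The bookkeeping is polynomial in $\ell$, $\log n$ and the number of rounds. Progress is measured by
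$$\Phi=\sum_{j\in\operatorname{supp}\beta}\log_2(w_j/W),$$
which is initially at least $-k\log_2n$ and is never positive.

### 3.1 Exactly $2k$ queries

**Theorem 2.** *Let $A$ be Chebyshev with $m\ge2k$ rows. Algorithm 2 recovers any $k$-sparse $\beta$ from $y=A\beta$, deterministically, in $m^{O(m)}\operatorname{polylog}n$ operations.*

For $m=2k$ this is polynomial in $n$ whenever $k=O(\log n/\log\log n)$.

**The Relaxation Step.** Let $I$ be an interval of at least $m$ columns, and let $I^+$ extend it by $m-1$ columns on each side. Apply Lemma 4 with $F=\emptyset$ and the added columns as the $p_i$ and $p'_i$, numbered outward from $I$. The functionals $g_0,\dots,g_{m-1}$ are then independent. Define the *control vectors* $E_0,\dots,E_{m-1}$ of $I$ as the basis dual to the functionals $(-1)^sg_s$. Thus
$$A_j=\sum_sM_{sj}E_s\qquad(j\in I). \tag{2}$$

The following lemma is in the spirit of Fock and Goncharov's gluing of positive flags [14].

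**Lemma 6.** *Replacing the columns of $I^+$ by $E_0,\dots,E_{m-1}$ leaves a Chebyshev matrix.*

Take $\ell=27m^2\ge108k^2$ and work in the submatrix of light columns. Let $\mathcal C$ be a set of at most $k$ cells. Since $q>3k$, we can rotate so that the first cell is neither in $\mathcal C$ nor adjacent to it. The maximal runs of cells in $\mathcal C$ give intervals $I_1,\dots,I_r$. Their extensions $I_i^+$ are disjoint, because each cell has at least $2m$ columns.

Let $E_{i,s}$ be the control vectors of $I_i$. Put $\operatorname{cost}(x)=\operatorname{var}(x)+1$ for $x\ne0$, and $\operatorname{cost}(0)=0$. We say that $\mathcal C$ *explains* $y$ if
$$y=\sum_{i,s}\gamma_{i,s}E_{i,s}\qquad\text{with}\qquad\sum_i\operatorname{cost}(\gamma_i)\le k.$$

**Lemma 7.** *Suppose that $\beta\ne0$ and no support column is heavy. Then some $\mathcal C$ explains $y$. For every such $\mathcal C$, the support meets a cell in $\mathcal C$ or adjacent to it.*

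*Proof.* The cells that meet the support explain $y$, by (2) and (P3).

Suppose the second claim fails for $\mathcal C$. Then the support avoids every $I_i^+$. Apply Lemma 6 to $I_1,\dots,I_r$ in turn. No replacement changes the control vectors of the other intervals. The resulting Chebyshev matrix has a nonzero kernel vector made of the $\gamma_i$ and $-\beta$. This vector splits into at most $2k$ runs of constant sign, so it has at most $2k-1<m$ sign changes. This contradicts (P2). ∎

An explanation can be found, or ruled out, in $m^{O(m)}$ operations. By Carathéodory's theorem for cones, $\gamma$ may be taken to use linearly independent control vectors, with each entry keeping its sign or becoming zero. This does not increase the cost. So we try every $\mathcal C$ and every independent subset of its at most $km$ control vectors.

> **Algorithm 2 (Relax and branch).**
> 1. If $y=0$ or $k=0$, test whether the columns contracted so far span the original $y$, and output the solution if they do. Return.
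> 2. If $n<2K$, let the shortlist be all columns and go to Step 5.
> 3. Reset the weights to $1$. In each of $T=4k\lceil\log_2n\rceil$ rounds, form the cells and seek an explanation $\mathcal C$. If one is found, double the weights in its cells and their neighbors.
> 4. Shortlist the columns that were heavy in at least $T/(2k)$ rounds.
> 5. For each shortlisted column, contract it and recurse with $(m-1,k-1)$.

*Proof of Theorem 2.* We show that the shortlist meets the support when $\beta\ne0$. Each round doubles weight at most $3k\cdot6W/\ell\le W/(6k)$. The growth of $W$ therefore lowers $\Phi$ by at most $k\log_2(1+1/(6k))<1/4$.

By Lemma 7, every round with no heavy support column doubles a support weight, which adds $1$ to $\Phi$. There are thus at most $T/4+k\log_2n\le T/2$ such rounds. Hence some support column is heavy in at least $T/(2k)$ rounds.

The shortlist has at most $2kK$ columns, so the recursion has $m^{O(k)}$ nodes. One branch contracts exactly the support. Any solution that is output is $k$-sparse, and so equals $\beta$. ∎

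### 3.2 Polynomial time with $O(k^2)$ queries

Now put $\ell=64k$, so that $2K=O(k^2)$.

**Theorem 3.** *Let $A$ be totally positive with $2K$ rows. Any $k$-sparse $\beta$ can be recovered from $y=A\beta$ without error in $\operatorname{poly}(k,\log n)$ expected operations.*

If $n\le2K$, we solve the linear system directly. Otherwise we repeat the following round.

> **Algorithm 3 (Random interpolation, one round).**
> 1. Form the cells and draw $r_1,\dots,r_q\in\{1,\dots,\ell\}$ independently and uniformly. Let $B$ consist of the heavy columns and the first $r_a$ columns of each cell $a$. Let $t_a$ be the last column taken from cell $a$.
> 2. If $y\in\operatorname{span}(A_B)$, output the solution and stop.
> 3. Using only the first $|B|-1$ rows, solve $A_Bu=y$ and $A_B\kappa=0$ with $\kappa\ne0$. Put $R_a=u_{t_a}/\kappa_{t_a}$ and $\Delta_a=R_a-R_{a+1}$, with indices modulo $q$.
> 4. Choose $a$ with probability proportional to $|\Delta_a|$. Double the weights in cells $a$ and $a+1$.

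Since $|B|+k\le2K$, any output equals $\beta$. All entries of $\kappa$ are nonzero, and $u$ is unique up to multiples of $\kappa$. So $\Delta$ is a well-defined linear function of $y$, and $\sum_a\Delta_a=0$.

Also $\Delta\ne0$ in Step 4. Otherwise $u$ could be chosen to vanish at every $t_a$. Then $u-\beta$ would be a kernel vector with at most $|B|-q+k\le|B|-1$ nonzero entries. This forces $u=\beta$, and Step 2 would have stopped.

A *cluster* $c$ is a maximal cyclic run of cells that meet the support. Let $\beta^c$ be the part of $\beta$ in these cells, $k_c$ its sparsity, and $\Delta^c$ the vector computed from $A\beta^c$. Heavy columns contribute nothing to $\Delta$, so $\Delta=\sum_c\Delta^c$.

Let $N_c$ be the set of $a$ such that cell $a$ or cell $a+1$ lies in $c$. These sets are disjoint, and we write $N$ for their union. Call $c$ *good* if the numbers $\Delta^c_a$ with $a\notin N_c$ are all nonnegative or all nonpositive.

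**Lemma 8 (Maximum principle).** *If every cluster is good, then $\sum_{a\in N}|\Delta_a|\ge\sum_{a\notin N}|\Delta_a|$.*

*Proof.* The entries of $\Delta^c$ sum to zero, so goodness gives $\sum_{a\in N_c}|\Delta^c_a|\ge\sum_{a\notin N_c}|\Delta^c_a|$. By the triangle inequality,
$$\sum_{a\in N}|\Delta_a|\ \ge\ \sum_c\Big(\sum_{a\in N_c}|\Delta_a^c|-\sum_{a\in N\setminus N_c}|\Delta^c_a|\Big)\ \ge\ \sum_c\sum_{a\notin N}|\Delta^c_a|\ \ge\ \sum_{a\notin N}|\Delta_a|.\qquad∎$$

**Lemma 9.** *A cluster $c$ fails to be good with probability at most $4ek_c/\ell$.*

*Proof of Theorem 3.* All clusters are good with probability at least $1-4e/64>0.82$. By Lemma 8, whatever the history, a round either stops or doubles a support weight with probability at least $0.41$.

The growth of $W$ lowers $\Phi$ by at most $k\log_2(1+12/\ell)<0.28$ per round. So at most $0.28T+k\log_2n$ of the first $T$ rounds can double a support weight. By Azuma's inequality, the algorithm stops within $O(k\log n)$ rounds with probability at least $1/2$. If it has not stopped by then, we restart. ∎

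## 4 Mixtures

We combine the decoders with the sorting argument of [1].

**Theorem 4.** *Let $A$ be totally positive with $k^2L^2m$ rows. In each of the following cases, $mL\lceil\ln(kLm)\rceil$ queries recover $\beta^1,\dots,\beta^L$ with probability at least $1-2/k$.*

*(a) $m=2k$. Decoding takes $k^{O(k)}\operatorname{poly}(L,\log n)$ operations.*

*(b) $m=3m_0=O(k)$, the vectors are rational, and $A$ is a Vandermonde matrix with rational nodes in arithmetic progression. Decoding takes polynomial time.*

*(c) $m=O(k^2)$ is as in Theorem 3. Decoding takes $\operatorname{poly}(k,L,\log n)$ expected operations on the success event.*

*Proof.* Split the rows into $k^2L^2$ blocks of $m$ consecutive rows, and choose a block $A'$ uniformly. By (P3), each vector $A(\beta^i-\beta^j)$ with $i\ne j$ has a zero or a sign change inside at most $2k-1$ blocks. So with probability at least $1-1/k$, the $L$ responses have the same strict order on every row of $A'$.

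Query each row of $A'$ exactly $L\lceil\ln(kLm)\rceil$ times. With probability at least $1-1/k$, every response appears for every row. Sorting then gives the vectors $A'\beta^i$. Apply Theorem 2, Corollary 3 or Theorem 3. ∎

With nodes $i/(2k^3L^2)$, case (a) uses exactly the query vectors of [1]. Case (b) keeps their equally spaced nodes and their sample complexity $O(kL\log(kL))$.

**Remark (Outliers).** Kaltofen and Pernet [15] observe that $2k+2d$ values at positive points determine a $k$-sparse polynomial despite $d$ errors, and report having no efficient decoder. Theorem 2 gives one with $k^{O(k)}\operatorname{poly}(d,\log n)$ expected operations. A random set of $2k$ rows is error-free with probability at least $4^{-k}$. Decode it, and accept if the result matches at least $2k+d$ values. An accepted vector agrees with the true one on $2k$ rows, so it is correct.

## Appendix A. Proof of Lemma 4

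The argument is a form of Neville elimination. By (P1), it suffices to show that a minor on $r$ consecutive rows and columns $j_1<\dots<j_r$ is positive. We use induction on $r$, for all choices of the data at once. The case $r=1$ is clear.

Let $g'_0,\dots,g'_{h-1}$ and $M'$ be defined with $F\cup\{j_1\}$ and $h-1$ in place of $F$ and $h$. The functionals $g'_s$, $g_s$ and $g_{s+1}$ all vanish on the $m-2$ columns of $Z_s\cap Z_{s+1}$. Hence
$$g'_s=\lambda_sg_s+\lambda'_sg_{s+1}.$$
At column $p_{s+1}$, the functional $g_{s+1}$ vanishes while $g'_s$ and $g_s$ have the same sign. So $\lambda_s>0$. At column $j_1$, the functional $g'_s$ vanishes while $g_s$ and $g_{s+1}$ have opposite signs. So $\lambda'_s>0$.

At a column $j>j_1$ of $I\setminus F$, the functionals $g'_s$ and $g_{s+1}$ have the same sign, and $g_s$ has the other. Therefore
$$\lambda'_sM_{s+1,j}-\lambda_sM_{s,j}=\begin{cases}0,&j=j_1,\\ M'_{s,j},&j>j_1.\end{cases}$$
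Apply these row operations from the bottom up and expand along the first column. The minor becomes a positive multiple of a minor of $M'$ on $r-1$ consecutive rows, which is positive by induction. ∎

## Appendix B. Proof of Lemma 6

Rotate the columns to the right of $I^+$ to the front. This leaves the $g_s$ unchanged and commutes with the replacement. So we may assume that the set $O$ of columns outside $I^+$ lies to its left. Then $g_s(A_o)>0$ for $o\in O$.

In the coordinates $(g_{m-1},\dots,g_0)$, the new matrix is $[\,G\mid J\,]$, where $G_{s,o}=g_{m-1-s}(A_o)$. The column of $J$ representing $E_s$ has one nonzero entry, equal to $(-1)^s$, located $s$ rows above the bottom.

Now rotate the $p'_i$ to the front of $A$. Then $O$ is an interval with the $p'_i$ on its left and the $p_i$ on its right. Lemma 4, with the two lists exchanged, says that $G$ is totally positive.

Finally, expand a maximal minor of $[\,G\mid J\,]$ along its columns from $J$, last column first. The column of $E_s$ contributes its entry $(-1)^s$ times the cofactor sign $(-1)^s$. So the minor equals either $1$ or a minor of $G$, and is positive. ∎

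## Appendix C. Proof of Lemma 9

Fix $r_a$ for the cells in $c$. Number the other cells $1,\dots,d$ in cyclic order, so that cell $d$ precedes $c$ and cell $1$ follows it. Here $3\le d\le\ell$. We count the *bad* choices $\mathbf r\in\{1,\dots,\ell\}^d$, those for which $c$ is not good.

Let $F_0$ consist of the heavy columns and the columns chosen from $c$, and put $y^c=A\beta^c$. If $\operatorname{supp}\beta^c\subseteq F_0$, then $\Delta^c$ vanishes outside $N_c$ and we are done.

Otherwise, note that badness is an open condition on $\beta^c$. We can therefore perturb its nonzero entries, keeping every bad choice bad, so that the following holds. For every $m'$, in the first $m'$ rows, $y^c$ is not spanned by $m'-1$ columns unless they include its support. In particular, $\Delta^c_1,\dots,\Delta^c_{d-1}$ are nonzero.

**A projective line.** For $\mathbf z\in\{0,\dots,\ell\}^d$, let $Z$ consist of $F_0$ and the first $z_b$ columns of each cell $b$. Keep the first $|Z|+2$ rows and contract $Z$. The result is a Chebyshev matrix with two rows. Its columns are therefore distinct points of a projective line, in their cyclic order.

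Let $\pi_b$ be the point of column $z_b+1$ of cell $b$. Let $\pi$ be the point of $y^c$, which is well defined and differs from every $\pi_b$ by the perturbation. The points $\pi_b$ cut the line into $d$ arcs. The arc from $\pi_d$ to $\pi_1$ contains the remaining columns of $c$. Call $\mathbf z$ *stray* if $\pi$ lies in any other arc.

**Bad choices give stray points.** If $\mathbf r$ is bad, then $\Delta^c_{a-1}\Delta^c_a<0$ for some $2\le a\le d-1$. Obtain $\mathbf z$ by subtracting one from $r_{a-1}$, $r_a$ and $r_{a+1}$. Then $|Z|+2=|B|-1$.

Let $v_b$ be the image of $\kappa_{t_b}A_{t_b}$ in the quotient plane. In that plane,
$$v_a=-v_{a-1}-v_{a+1},\qquad y^c=\Delta^c_{a-1}v_{a-1}-\Delta^c_av_{a+1}.$$
In each expression the two coefficients have the same sign. Hence $\pi$ lies in one of the two arcs adjacent to $\pi_a$. So $\mathbf z$ is stray, and it determines $a$ up to two choices. There are thus at most twice as many bad choices as stray points.

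**Counting stray points.** Fix $z_2,\dots,z_{d-1}$ and the sum $z_1+z_d$. There are at most $2(\ell+1)^{d-1}$ ways to do this, and it fixes the number of rows. Rotate so that cell $d$, the cluster and cell $1$ appear in that order.

Adding to $Z$ the next column of cell $1$, or of cell $d$, gives two sets $Z_s$ and $Z_{s+1}$. As $z_d$ increases, these run through a single sequence of the form in Lemma 4, with $I$ the interval spanned by $c$.

The functionals $g_s$ and $g_{s+1}$ are coordinates on the quotient plane, and they vanish at $\pi_1$ and $\pi_d$ respectively. Their product is negative on the remaining columns of $c$. So $\mathbf z$ is stray exactly when $g_s(y^c)g_{s+1}(y^c)>0$.

Each stray point therefore gives its own sign change in
$$\big((-1)^sg_s(y^c)\big)_s=M\tilde\beta,$$
where $\tilde\beta$ is the restriction of $\beta^c$ to the columns of $M$, up to signs. By (P3) there are fewer than $k_c$ sign changes.

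In total there are at most $4k_c(\ell+1)^{d-1}$ bad choices. Dividing by $\ell^d$ and using $d\le\ell$ gives the bound $4ek_c/\ell$. ∎
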